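\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}

\title{How Do Lossy Energy Storage Systems Aggregate? An Exact Half-Space Representation Below Any Feasible Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the set of total power profiles that a fleet of lossy energy storage systems can follow when no device may charge and discharge at once. This set is a Minkowski sum of nonconvex sets, and testing membership in it is NP-hard even with two periods. We show that its nonconvexity is confined to one side: a fleet can follow a profile if and only if it can follow some profile below it and some profile above it. The first condition defines a polyhedron, which therefore coincides with the aggregate flexibility below any feasible profile. We give this polyhedron in half-space representation. Its normals depend only on the horizon and on which round-trip efficiencies and self-discharge rates occur in the fleet, its right-hand sides add over devices, and no normal can be omitted in general. We also show that, if every device can meet its limits without discharging, then minimizing a convex cost that is nondecreasing in the fleet's net charging power is equivalent to a convex program in the aggregate profile alone, and every local minimum is global.
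\end{abstract}

\section{Introduction}

A growing share of the storage on the grid consists of small devices, such as home batteries and electric vehicles, that reach the market through an aggregator. The aggregator needs a description of the total power profiles that its fleet can follow. Ideally, this description is exact, does not grow with the fleet, and is assembled by adding quantities that each device computes for itself.

For lossless devices, such a description is known. Each device's feasible set is a generalized polymatroid, and so is their Minkowski sum, which is cut out by two additive inequalities for each set of periods \cite{mukhi}. Conversion losses break this argument, because they make the individual sets nonconvex. Their treatment is left open in \cite[Remark 2]{atvb}, and conversion losses and self-discharge are both listed as limitations in \cite{mukhi}.

Existing fleet models that go further restrict how the fleet is operated or give up exactness. Angeli \textit{et al.} \cite{angeli} give exact models for fleets in which no device charges another. Evans \textit{et al.} \cite{evans} account for round-trip losses when a discharge phase is followed by a recovery phase. Mukhi and Abate \cite{tcl} approximate dissipative dynamics by generalized polymatroids, and Elsaadany and Almassalkhi \cite{elsaadany} give sufficient conditions for the dispatch of a composite lossy battery to be realizable.

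More is known about a single lossy device. Al Taha and Bitar \cite{source} show that its feasible set becomes a polytope in state-of-charge coordinates, and that a convex cost remains convex in these coordinates if it is nondecreasing in the charging power. Later work studies the convex hull of the feasible set \cite{morales} and the exactness of its linear relaxation \cite{prat,liu}. The change of variables does not carry over to the aggregate profile of a fleet. As we show below, the sum of two feasible sets need not even be homeomorphic to a convex set.

\subsection{Main contributions}

We consider any number of devices obeying the model of \cite{source}, with arbitrary efficiencies, self-discharge rates, and time-varying limits. There are no network constraints between the devices.

First, we prove that a profile lying between two feasible aggregate profiles is itself feasible (Thm.~\ref{thm:sandwich}). It follows that the aggregate flexibility is a polytope below each of its points. Given a schedule for that point, any profile in this polytope can be disaggregated exactly by broadcasting one vector.

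Second, we determine the inequalities that describe these polytopes (Thm.~\ref{thm:halfspace}). Their number depends only on the horizon and the distinct loss parameters in the fleet, and there are fleets for which all of them are needed. When the devices share a round-trip efficiency and a self-discharge rate, the inequalities are indexed by \emph{ordered partitions} of sets of periods and can be checked by submodular minimization. In that case, we also give an explicit region on which the description is exact. It contains every profile attainable without one device charging another (Thm.~\ref{thm:common}).

Third, we extend the convexity condition of \cite{source} from one device to every fleet whose devices can meet their limits without discharging (Thm.~\ref{thm:opt}).

We do not describe the remaining side of the aggregate flexibility, which limits how much energy the fleet can absorb. Prop.~\ref{prop:hard} shows that this side makes membership NP-hard and can require a number of convex pieces that grows with the fleet.

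Several of our tools have precedents. Thm.~\ref{thm:sandwich} is a nonconvex counterpart of the linking property of generalized polymatroids \cite{franktardos,frank}, and its proof is related to the removal of excess in generalized network flows \cite{vegh}. Lavaei \textit{et al.} \cite{lavaei} use feasibility in a similar role for power flow on trees without storage. The use of the greedy algorithm follows the lossless theory \cite{mukhi}, and submodular functions for a single lossy device appear in \cite{morales}.

\subsubsection*{Organization}
Section~\ref{sec:form} states the model. Section~\ref{sec:below} proves convexity below a feasible profile, and Section~\ref{sec:half} derives the half-space representation. Section~\ref{sec:opt} treats optimization, and Section~\ref{sec:conc} concludes.

\subsubsection*{Notation}
For vectors, $x\preceq y$ is the entrywise order, $x\wedge y$ is the entrywise minimum, $x^+:=\max\{0,x\}$, and $x^-:=\min\{0,x\}$. A vector is \emph{between} $x$ and $y$ if each of its entries lies between the corresponding entries of $x$ and $y$. We write $x(S):=\sum_{t\in S}x_t$. For $A\subseteq\R^T$, let $A\up:=A+\R^T_+$ and $A\dn:=A-\R^T_+$.

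\section{Problem Formulation}\label{sec:form}

Time is divided into periods $\cT:=\{0,\dots,T-1\}$ of length $\Delta>0$. A device draws power $u_t$ in period $t$, and its stored energy evolves from a given $x_0$ according to
\begin{align}\label{eq:dyn}
x_{t+1}=\lambda x_t+\Delta f(u_t),\quad f(u):=\eta^c u^+ +u^-/\eta^d,
\end{align}
where $\eta^c,\eta^d,\lambda\in(0,1]$. Let $\phi$ map the power profile $u$ to the energy profile $(x_1,\dots,x_T)$. Given nonnegative limits $\underline u,\overline u,\underline x,\overline x$, the set of feasible power profiles is
\[
\U:=\{u\in\R^T \mid -\underline u\preceq u\preceq\overline u,\ \underline x\preceq\phi(u)\preceq\overline x\}.
\]
The \emph{type} of the device is the pair $(\eta,\lambda)$, where $\eta:=\eta^c\eta^d$ is its round-trip efficiency.

By \cite[Thms.~1 and 2]{source}, the map $\phi$ is invertible, each component of $\phi^{-1}$ is a maximum of two affine functions, and $\X:=\phi(\U)$ is a polytope. Hence
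\begin{align}\label{eq:Uup}
\U\up=\{z\mid \phi^{-1}(x)\preceq z\text{ for some }x\in\X\}
\end{align}
is a polyhedron, described by $O(T)$ inequalities in $(x,z)$.

A \emph{fleet} consists of $N$ devices with nonempty feasible sets $\U_1,\dots,\U_N$. A \emph{schedule} is a tuple $(u^1,\dots,u^N)$ with $u^i\in\U_i$, and its \emph{aggregate} is $\sum_i u^i$. The \emph{aggregate flexibility} of the fleet is
\[
\M:=\U_1+\dots+\U_N .
\]
One device may discharge while another charges, which we call \emph{cross-charging}. A profile $r$ belongs to the polyhedron $\M\up=\sum_i\U_i\up$ if the fleet can get by on at most $r$ in every period. It belongs to $\M\dn$ if the fleet can absorb at least $r$ in every period.

The following result limits what any description of $\M$ can achieve.

\begin{prop}\label{prop:hard}\rm
Fix a rational $\eta\in(0,1)$ and $T=2$, and consider fleets whose devices all have type $(\eta,1)$. Deciding whether $r\in\M$ is NP-hard. For each $N$, there is a fleet of $N$ identical devices for which $\M$ is not a union of $N$ convex sets. For $N=2$, this set is not homeomorphic to any convex set.
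\end{prop}

\begin{proof}
Let $\Delta=\eta^c=1$. Given positive integers $n_1,\dots,n_N$ with sum $2B$, give device $i$ the power limits $n_i$ and the energy constraints $x_0=x_2=n_i$ and $0\le x_1\le 2n_i$. Then $\U_i$ is the union of the segments from $0$ to $n_iv$ and from $0$ to $n_iv'$, where $v:=(1,-\eta)$ and $v':=(-\eta,1)$. In the basis $(v,v')$,
\[
\M=\bigcup_{I\subseteq\{1,\dots,N\}}[0,n(I)]\times[0,2B-n(I)].
\]
Thus $B(v+v')\in\M$ if and only if $n(I)=B$ for some $I$. This is the NP-complete \textsc{Partition} problem \cite{karp}.

If every $n_i=1$, no two of the $N+1$ points $(k,N-k)$ are joined by a segment in $\M$. If also $N=2$, then $\M$ is a square with two segments attached. It contains a disc and has a cut point, and no convex set has both properties.
\end{proof}

\section{Convexity Below a Feasible Profile}\label{sec:below}

In this section, we show that $\M=\M\up\cap\M\dn$. We start with an exchange property of a single device.

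\begin{lem}\label{lem:exchange}\rm
Let $u,a\in\U$ and suppose that $u_t<a_t$. Then there are profiles $z\in\U$, arbitrarily close to $u$ and between $u$ and $a$, such that $z_t>u_t$ and $z_s\le u_s$ for all $s\ne t$.
\end{lem}

\begin{proof}
Let $x:=\phi(u)$, $d:=\phi(a)-\phi(u)$, and $d_0:=0$. By \eqref{eq:dyn}, the difference $d_{k+1}-\lambda d_k$ has the same sign as $a_k-u_k$. Let $\delta>0$.

Suppose that $d_{t+1}>0$. Let $s$ be the first period after $t$ with $a_s<u_s$, or let $s:=T$ if there is none. Then $d_k>0$ for $t<k\le s$. Add $\delta\lambda^{k-t-1}$ to $x_k$ for these $k$.

Suppose instead that $d_{t+1}\le0$, so that $d_t<0$. Since $d_0=0$, there is a last period $s<t$ with $a_s<u_s$. Then $d_k<0$ for $s<k\le t$. Subtract $\delta\lambda^{k-s-1}$ from $x_k$ for these $k$.

In both cases, the increment $x_{k+1}-\lambda x_k$ rises at $k=t$, falls at $k=s$ (if $s<T$), and is otherwise unchanged. For small $\delta$, the new energy profile lies between $\phi(u)$ and $\phi(a)$, and the corresponding power profile $z$ lies between $u$ and $a$. Both therefore satisfy their limits, and $z\to u$ as $\delta\to0$.
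\end{proof}

Given a schedule $(a^i)$ and a profile $w\in\M\up$, consider the convex quadratic program
\begin{align}
\nonumber\text{minimize}\ \ &\textstyle\frac12\sum_i\|z^i-a^i\|_2^2\\
\label{eq:qp}\text{subject to}\ \ &z^i\in\U_i\up,\quad i=1,\dots,N,\\
\nonumber&\textstyle\sum_i z^i\preceq w.
\end{align}
Its constraints allow each device to discard energy. The next result shows that its solution never does so.

\begin{thm}\label{thm:sandwich}\rm
Let $(a^i)$ be a schedule with aggregate $b$, and let $w\in\M\up$. The unique solution $(z^i)$ of \eqref{eq:qp} is a schedule, and
\begin{align}\label{eq:between}
w\wedge b\ \preceq\ \textstyle\sum_i z^i\ \preceq\ w .
\end{align}
There is a vector $\mu\in\R^T_+$ such that each $z^i$ is the Euclidean projection of $a^i-\mu$ onto $\U_i\up$. Moreover,
\begin{align}\label{eq:sandwich}
\M=\M\up\cap\M\dn .
\end{align}
In particular, $\{r\in\M\mid r\preceq b\}=\{r\in\M\up\mid r\preceq b\}$ is a polytope for every $b\in\M$.
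\end{thm}

\begin{proof}
\emph{Step 1.} Consider \eqref{eq:qp} with $\U_i$ in place of $\U_i\up$. The feasible set of this nonconvex problem is nonempty and compact, so a minimizer exists. We claim that every minimizer $(y^i)$ satisfies \eqref{eq:between}. Otherwise, $\sum_i y^i_t<\min\{w_t,b_t\}$ for some $t$, and so $y^i_t<a^i_t$ for some $i$. Replace $y^i$ with a nearby profile from Lemma~\ref{lem:exchange}. The aggregate stays below $w_t$ in period $t$ and does not rise in any other period. The distance to $a^i$ strictly decreases, which is a contradiction.

\emph{Step 2.} Let $(z^i)$ solve \eqref{eq:qp}. Apply Step 1 to the fleet consisting of device $i$ alone, with $z^i$ in the role of $w$. This gives $y^i\in\U_i$ with $z^i\wedge a^i\preceq y^i\preceq z^i$. Replacing $z^i$ with $y^i$ preserves feasibility in \eqref{eq:qp}, and it strictly reduces the objective unless $y^i=z^i$. Hence $(z^i)$ is a schedule. It is therefore a minimizer in Step 1, and \eqref{eq:between} follows.

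\emph{Step 3.} The constraints of \eqref{eq:qp} are polyhedral, so the last one has a Lagrange multiplier $\mu\succeq0$. Each $z^i$ minimizes $\frac12\|z-a^i\|_2^2+\mu^\top z$ over $\U_i\up$, which is the stated projection. Finally, if $r\in\M\up\cap\M\dn$, choose a schedule with aggregate $b\succeq r$ and set $w:=r$. Then \eqref{eq:between} gives $r\in\M$. The reverse inclusion is immediate.
\end{proof}

Thus an aggregator can realize any $r\in\M\up$ with $r\preceq b$ by broadcasting the $T$ numbers $\mu$. Another consequence of \eqref{eq:sandwich} is that a fleet can follow every profile in a band whenever it can follow the band's lower and upper edges.

For later use, note that Lemma~\ref{lem:exchange} and Step 1 only require $f$ to be an increasing bijection of $\R$, which may vary from period to period.

\section{Half-Space Representation}\label{sec:half}

In this section, we determine the facets of $\M\up$. Their normals can be read as price vectors at which every period with a positive price is linked to the others by trades that exactly break even.

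\begin{defn}\rm
Fix a finite set of types. The \emph{graph} of $p\in\R^T_+$ has the vertices $\{t\mid p_t>0\}$, and it joins $s\ne t$ if
\begin{align}\label{eq:edge}
\lambda^sp_s=\gamma\,\lambda^tp_t
\end{align}
for some type $(\eta,\lambda)$ and some $\gamma\in\{\eta,1,1/\eta\}$. We denote by $\cP$ the set of all $p\in\R^T_+$ with largest entry $1$ whose graph is connected.
\end{defn}

The right-hand sides are built from one set function per device. For a device $i$ of type $(\eta,\lambda)$ and sets $D\subseteq C\subseteq\cT$, define
\begin{align}\label{eq:rho}
\rho_i(C,D):=\min_{u\in\U_i}\ \sum_{t\in C}\lambda^{-t}u_t^+ +\frac1\eta\sum_{t\in D}\lambda^{-t}u_t^- .
\end{align}
For $p\succeq0$, define
\begin{align}\label{eq:h}
h_i(p):=\int_0^\infty\!\rho_i\big(\{t\mid\lambda^tp_t>\theta\},\{t\mid\eta\lambda^tp_t>\theta\}\big)\,d\theta,
\end{align}
and let $h:=\sum_i h_i$. The integral is a sum of at most $2T$ terms.

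\begin{thm}\label{thm:halfspace}\rm
Fix a set of $K$ types. Then $|\cP|\le(3KT)^T$, and every fleet with these types satisfies
\begin{align}\label{eq:halfspace}
\M\up=\{r\in\R^T\mid p^\top r\ge h(p)\ \text{for all }p\in\cP\}.
\end{align}
Furthermore, there is a fleet of $2KT$ devices with these types for which every inequality in \eqref{eq:halfspace} defines a facet.
\end{thm}

The proof uses the following standard facts \cite{franktardos}, \cite[Ch.~14]{frank}. Let $Q$ be a nonempty polytope defined by lower and upper bounds on the sums $\xi(Z)$, where $Z$ ranges over a laminar family (any two members are nested or disjoint). Then $Q$ is a generalized polymatroid, the function $Z\mapsto\min_Q\xi(Z)$ is supermodular, and the greedy algorithm gives
\begin{align}\label{eq:greedy}
\min_{\xi\in Q}q^\top\xi=\int_0^\infty\min_{\xi\in Q}\xi(\{e\mid q_e>\theta\})\,d\theta
\end{align}
for all $q\succeq0$. The same identity holds with maxima in place of minima.

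\begin{proof}
\emph{Step 1 (one device).} We show that $h_i(p)=\min_{\U_i}p^\top u$ for $p\succeq0$, omitting the index $i$. Associate with $u$ the vector $\xi(u)\in\R^{2T}$ with entries $\xi^c_t:=\lambda^{-t}u_t^+$ and $\xi^d_t:=\lambda^{-t}u_t^-/\eta$. By \eqref{eq:dyn},
\begin{align}\label{eq:prefix}
\lambda^{-t}x_{t+1}=\lambda x_0+\Delta\eta^c\sum_{s\le t}(\xi^c_s+\xi^d_s).
\end{align}
Let $Q$ be the set of all $\xi$ with
\[
0\le\xi^c_t\le\lambda^{-t}\overline u_t,\qquad -\lambda^{-t}\underline u_t/\eta\le\xi^d_t\le0,
\]
for which the energies \eqref{eq:prefix} satisfy their limits. Singletons and prefixes form a laminar family, so \eqref{eq:greedy} applies to $Q$.

The set $\xi(\U)$ consists of the points of $Q$ with $\xi^c_t\xi^d_t=0$ for all $t$. Replacing each pair $(\xi^c_t,\xi^d_t)$ with the positive and negative parts of its sum maps $Q$ onto $\xi(\U)$. This operation does not increase $q^\top\xi$ if $q^c\succeq q^d$. For such $q$, the minima of $q^\top\xi$ over $Q$ and over $\xi(\U)$ therefore agree. For the same reason, the linear map $\pi(\xi)_t:=\lambda^t(\xi^c_t+\eta\xi^d_t)$ satisfies $\U\subseteq\pi(Q)\subseteq\U\up$.

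Now $p^\top\pi(\xi)=q^\top\xi$ for the \emph{weights}
\begin{align}\label{eq:weights}
q^c_t:=\lambda^tp_t,\qquad q^d_t:=\eta\lambda^tp_t .
\end{align}
These weights satisfy $q^c\succeq q^d$, and so do the indicator vectors of their level sets. Thus \eqref{eq:greedy} states that $\min_\U p^\top u$ equals \eqref{eq:h}.

\emph{Step 2 (sufficiency of $\cP$).} The polyhedron $\M\up$ has recession cone $\R^T_+$. By Step 1, it is the intersection of the half-spaces $p^\top r\ge h(p)$ over all $p\succeq0$. The hyperplanes \eqref{eq:edge} cut $\R^T_+$ into finitely many closed, pointed cones. On each cone, the weights \eqref{eq:weights} of each type can be sorted in a fixed order, so $h$ is linear there by \eqref{eq:greedy}. It therefore suffices to impose the inequalities on the extreme rays of these cones.

Let $p\ne0$ belong to such a cone, and suppose that its graph is disconnected. Multiply the entries in one connected component by $1\pm\varepsilon$. This preserves every zero entry and every equation \eqref{eq:edge} that holds at $p$. For small $\varepsilon$, it also preserves every strict inequality. Hence $p$ is the midpoint of two nonproportional vectors in the cone, and it is not extreme. This proves \eqref{eq:halfspace}.

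A vector in $\cP$ is determined by a rooted spanning tree of its graph and the ratios along its edges. Each period is absent, is the root, or has one of $T-1$ parents and one of $3K$ ratios. Thus $|\cP|\le(3KT)^T$.

\emph{Step 3 (necessity of $\cP$).} For each type and each $j=1,\dots,2T$, take a device with $\overline u_t=\lambda^t$ and $\underline u_t=\eta\lambda^t$. Fix its terminal energy so that the entries of $\xi$ sum to $j-T-\frac12$. Choose $x_0$ large and the other energy limits so that they never bind. After adding $1$ to each $\xi^d_t$, the polytope $Q$ becomes
\[
\{\zeta\in[0,1]^{2T}\mid \textstyle\sum_e\zeta_e=j-\frac12\}.
\]

Let $p\in\cP$, and let $\{s,t\}$ be an edge of its graph. For some type, a weight of period $s$ equals a weight of period $t$. Let $j-1$ be the number of strictly smaller weights, and consider device $j$ of that type. Set $\zeta_e=1$ on the smaller weights, $\zeta_e=\frac12$ on either one of the two tied weights, and $\zeta_e=0$ elsewhere. This yields two minimizers of $q^\top\xi$ over $Q$. Their images under $\pi$ minimize $p^\top u$ over $\U\up$, and they differ exactly in periods $s$ and $t$.

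The face of $\M\up$ that minimizes $p^\top r$ is the sum of the corresponding faces of the sets $\U_i\up$. Its directions thus include a vector with support $\{s,t\}$ for every edge of a spanning tree. They also include the unit vector of every period with $p_t=0$. These $T-1$ vectors are linearly independent, so the face is a facet.
\end{proof}

Each value $\rho_i(C,D)$ can be computed in $O(T)$ operations. Let $W_t$ be the interval of energy levels at time $t$ from which all limits from time $t$ onward can be met. These intervals are found by a backward pass. Starting at $x_0$, take $x_{t+1}$ to be the point of $W_{t+1}$ nearest to $\lambda x_t+\Delta f(\sigma_t)$, where $\sigma_t=\overline u_t$ for $t\notin C$, $\sigma_t=0$ for $t\in C\setminus D$, and $\sigma_t=-\underline u_t$ for $t\in D$.

To see that this rule attains \eqref{eq:rho}, take the partial sum in \eqref{eq:prefix} as the state. In the three cases, the stage cost is $0$, $\nu^+$, or $\nu$, where $\nu$ is the increment of the state. The rule is optimal at time $t$ if the cost-to-go at time $t+1$ has slopes in $[-1,0]$. Under the rule, raising the state by $\delta$ raises the next state by some $\delta'\in[0,\delta]$ and lowers $\nu$ by $\delta-\delta'$. The slope bound then holds at time $t$ as well, and backward induction completes the argument.

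When all devices have the same type $(\eta,\lambda)$, these results take a more explicit form. Let $\rho:=\sum_i\rho_i$, and define
\[
F(r)_t:=\lambda^{-t}\big(r_t^+ + r_t^-/\eta\big),\quad \beta(S):=\sum_i\max_{u\in\U_i}F(u)(S).
\]
Consider the region
\[
\mathcal R:=\{r\mid F(r)(S)\le\beta(S)\text{ for all }S\subseteq\cT\}.
\]
It consists of the profiles whose net energy after conversion, over any set of periods, is no more than the fleet can take in during those periods.

\begin{thm}\label{thm:common}\rm
Suppose that all devices have type $(\eta,\lambda)$ with $\eta<1$.

(a) A profile $r$ belongs to $\M\up$ if and only if
\begin{multline}\label{eq:ladder}
\sum_{k=1}^m\eta^{k-1}\sum_{t\in A_k\setminus A_{k-1}}\lambda^{-t}r_t\ \ge\ \eta^m\rho(A_m,A_m)\\
+(1-\eta)\sum_{k=1}^m\eta^{k-1}\rho(A_k,A_{k-1})
\end{multline}
for every chain $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_m\subseteq\cT$ with $m\ge1$. There are $2B_T-1$ such chains, where $B_T$ is the number of ordered partitions of $\cT$. For some fleet of $2T$ devices, all of them define facets.

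(b) One can verify \eqref{eq:ladder}, or find a violated inequality valid for $\M\up$, with a number of arithmetic operations and evaluations of $\rho$ that is polynomial in $T$.

(c) A profile $r\in\mathcal R$ belongs to $\M$ if and only if it satisfies \eqref{eq:ladder}. The region $\mathcal R$ contains the aggregate of every schedule without cross-charging.
\end{thm}

\begin{proof}
(a) The graph of $p\neq0$ is connected if and only if, after scaling, the positive values of $\lambda^tp_t$ are exactly $1,\eta,\dots,\eta^{m-1}$ for some $m$. Let $A_k:=\{t\mid\lambda^tp_t\ge\eta^{k-1}\}$. The pair of sets in \eqref{eq:h} is $(A_k,A_{k-1})$ for $\eta^k<\theta<\eta^{k-1}$, and it is $(A_m,A_m)$ for $0<\theta<\eta^m$. Hence \eqref{eq:halfspace} becomes \eqref{eq:ladder}. There are $B_T$ chains with $A_m=\cT$. Appending $\cT$ to the remaining chains gives the $B_T-1$ ordered partitions with at least two blocks. The last claim is part of Thm.~\ref{thm:halfspace}.

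(b) By Step 1 of the preceding proof, each $\rho_i$ is a restriction of the supermodular function $Z\mapsto\min_Q\xi(Z)$. The level sets of an entrywise maximum or minimum are unions or intersections of level sets. It follows from \eqref{eq:h} that $p\mapsto p^\top r-h(p)$ is submodular. Restrict it to the vectors with $\lambda^tp_t\in\{0,\eta^{T-1},\dots,\eta,1\}$ for all $t$. By (a), its minimum there is negative exactly when $r\notin\M\up$. The map $p\mapsto\{(t,k)\mid\lambda^tp_t\ge\eta^{k-1},\ 1\le k\le T\}$ identifies these vectors with a ring family on $T^2$ elements. A submodular function on such a family can be minimized in strongly polynomial time \cite{schrijver}.

(c) By \eqref{eq:prefix}, each set $F(\U_i)$ is a polytope defined by bounds on coordinates and prefix sums. Let $r\in\mathcal R$ and $q\succeq0$. The version of \eqref{eq:greedy} for maxima gives
\[
q^\top F(r)\le\int_0^\infty\!\beta(\{t\mid q_t>\theta\})\,d\theta=\sum_i\max_{u\in\U_i}q^\top F(u).
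\]
By separation, $F(r)\preceq\sum_iF(u^i)$ for some schedule $(u^i)$. The components of $F$ are concave and positively homogeneous, so $\sum_iF(u^i)\preceq F(\sum_iu^i)$. Since $F(r)_t$ is strictly increasing in $r_t$, we obtain $r\preceq\sum_iu^i$. Thus $\mathcal R\subseteq\M\dn$, and the first claim follows from \eqref{eq:sandwich} and (a). Without cross-charging, $F(\sum_iu^i)=\sum_iF(u^i)$, which gives the second claim.
\end{proof}

The powers of $\eta$ in \eqref{eq:ladder} arise because energy passed from one device to another incurs the round-trip loss again. For example, let $\lambda=1$, and suppose that one device can only shift energy from period $0$ to period $1$, and another only from period $1$ to period $2$. Then $\eta^2r_0+\eta r_1+r_2\ge0$ defines a facet. For $T=2,3,4,5$, the number of facets of $\M\up$ can reach $5,25,149,1081$ for every $\eta<1$, compared with $3,7,15,31$ for $\eta=1$. In logarithmic coordinates, the hyperplanes \eqref{eq:edge} for one lossy type form the Catalan arrangement \cite{postnikov}, which takes the place of the braid arrangement of the lossless theory.

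\section{Convex Reformulation}\label{sec:opt}

We now consider the optimal operation of a fleet with a convex cost $c:\R^T\to\R$ and limits $\underline r,\overline r$ on its total power, which may be infinite:
\begin{align}
\nonumber\text{minimize}\ \ &\textstyle c\big(\sum_iu^i\big)\\
\label{eq:opt}\text{subject to}\ \ &u^i\in\U_i,\quad i=1,\dots,N,\\
\nonumber&\textstyle\underline r\preceq\sum_iu^i\preceq\overline r.
\end{align}
We compare it with the following convex program, which has only $T$ variables:
\begin{align}
\nonumber\text{minimize}\ \ &c(r)\\
\label{eq:cvx}\text{subject to}\ \ &p^\top r\ge h(p),\quad p\in\cP,\\
\nonumber&\underline r\preceq r\preceq\overline r.
\end{align}
Following \cite{source}, we say that $c$ is \emph{nondecreasing in $r_t$} on an interval if this holds for all values of the other coordinates.

\begin{thm}\label{thm:opt}\rm
(a) Suppose that there is a profile $b\in\M\dn$ with $b\succeq\underline r$ such that $c$ is nondecreasing in $r_t$ on $[b_t,\infty)$ for every $t$. Then \eqref{eq:opt} and \eqref{eq:cvx} have the same optimal value. If $w$ solves \eqref{eq:cvx} and $(a^i)$ is a schedule with $\sum_ia^i\succeq b$, then the solution of \eqref{eq:qp} solves \eqref{eq:opt}.

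(b) Suppose that every $\U_i$ contains a nonnegative profile, that $\underline r\preceq0$, and that $c$ is nondecreasing in every $r_t$ on $[0,\infty)$. Then (a) applies with $b=0$, and every local minimum of \eqref{eq:opt} is global.

(c) Conversely, let $T\ge2$ and $c(r)=\sum_t\kappa(r_t)$, where $\kappa$ is convex but not nondecreasing on $[0,\infty)$. Then there is a fleet of two devices, each with a nonnegative feasible profile, for which \eqref{eq:opt} without aggregate limits has a local minimum that is not global.
\end{thm}

\begin{proof}
(a) By Thm.~\ref{thm:halfspace}, problem \eqref{eq:cvx} is a relaxation of \eqref{eq:opt}. Let $w$ be feasible for \eqref{eq:cvx}. By Thm.~\ref{thm:sandwich}, the solution of \eqref{eq:qp} is a schedule whose aggregate $r$ satisfies $w\wedge b\preceq r\preceq w$. Hence $\underline r\preceq r\preceq\overline r$. If $r_t\ne w_t$, then $b_t\le r_t<w_t$. Lowering these coordinates one at a time gives $c(r)\le c(w)$.

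(b) The sum of the nonnegative profiles shows that $0\in\M\dn$. Let $(y^i)$ be a local minimum with aggregate $r$ and energy profiles $x^i$, and let $r^\star$ be an optimal aggregate. Modify each device as follows, keeping its polytope $\X_i$. Replace $f(u)$ with $\eta^cu$ in the periods where $y^i_t>0$, and with $u/\eta^d$ in the periods where $y^i_t<0$. Let $\psi_i$ be the resulting map from energy profiles to power profiles.

We have $\psi_i\preceq\phi_i^{-1}$, and the entries of these two maps have the same signs. The modified fleet thus has one schedule with aggregate at most $r^\star$ and another with nonnegative aggregate. Step 1 in the proof of Thm.~\ref{thm:sandwich} applies to the modified fleet. It yields $\tilde x^i\in\X_i$ such that $\tilde r:=\sum_i\psi_i(\tilde x^i)$ satisfies $r^\star\wedge0\preceq\tilde r\preceq r^\star$. As in (a), the profile $\tilde r$ meets the aggregate limits, and $c(\tilde r)\le c(r^\star)$.

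The map $\psi_i$ agrees with $\phi_i^{-1}$ near $x^i$, and it is affine along every ray from $x^i$. Since $\X_i$ is convex, for small $\theta>0$ the energy profiles $x^i+\theta(\tilde x^i-x^i)$ define a schedule of the original fleet. This schedule is close to $(y^i)$ and has aggregate $(1-\theta)r+\theta\tilde r$. Local optimality and the convexity of $c$ give $c(r)\le(1-\theta)c(r)+\theta c(r^\star)$, so $c(r)\le c(r^\star)$.

(c) Choose $\ell>0$ at which $\kappa$ is differentiable with $\kappa'(\ell)<0$. Let the energy limits of the first device force it to draw $\ell$ in every period. For the second device, take $\Delta=\eta^c=\lambda=1$, $\eta<1$, ample power limits, $0\le x_1\le3\varepsilon$, and $x_t=\varepsilon$ for all $t\ne1$. It is idle after two periods. In the notation of the proof of Prop.~\ref{prop:hard}, its profiles over these two periods are $\sigma v$ for $0\le\sigma\le2\varepsilon$ and $\sigma v'$ for $0\le\sigma\le\varepsilon$. On both segments, the cost is $\kappa(\ell+\sigma)+\kappa(\ell-\eta\sigma)$ plus a constant. This convex function has derivative $(1-\eta)\kappa'(\ell)<0$ at $\sigma=0$, so it is strictly decreasing on $[0,2\varepsilon]$ for small $\varepsilon$. Then $\varepsilon v'$ is a local minimum, and $2\varepsilon v$ has a lower cost.
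\end{proof}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\hline\hline
\textbf{Application}&\textbf{Cost function $c(r)$}&\textbf{Assumptions}&\textbf{Profile $b$}\\\hline
Peak shaving&$\max_t|r_t+\ell_t|$&Net load satisfies $-\ell\in\M\dn$&$-\ell$\\\hline
Load balancing&$\sum_t(r_t+\ell_t)^2$&Net load satisfies $-\ell\in\M\dn$&$-\ell$\\\hline
Power regulation&$\sum_t|r_t-s_t|$&Signal satisfies $s\in\M\dn$&$s$\\\hline
Energy arbitrage&$\sum_t (p_t^{\rm buy}r_t^+ +p_t^{\rm sell}r_t^-)$&$p^{\rm buy}\succeq(p^{\rm sell})^+$ and $0\in\M\dn$&$0$\\\hline
Dispatch with export limits&Convex and nondecreasing&Problem \eqref{eq:opt} is feasible&Any feasible aggregate\\
\hline\hline
\end{tabular}
\caption{Fleet problems covered by Thm.~\ref{thm:opt}(a). Any lower limit on the aggregate power must satisfy $\underline r\preceq b$.}
\label{tab:examples}
\end{table*}

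\subsection{Discussion}

Table~\ref{tab:examples} applies Thm.~\ref{thm:opt} to four cost functions from \cite{source} and to dispatch with export limits. If every device can meet its limits without discharging, then every nonpositive profile belongs to $\M\dn$. The first three rows then cover the sign assumptions of \cite{source} for any number of devices. They also allow negative net loads and positive signals, provided that the fleet can absorb them. For a fleet of one lossy type, membership in $\mathcal R$ certifies this.

Some assumption on absorption is needed, although none is needed for a single device under the condition of \cite{source}. Add to the fleet in Prop.~\ref{prop:hard} a device that is forced to follow $-B(v+v')$. Then it is NP-hard to decide whether the minimum of $c(r)=\|r\|_2^2$ is zero, even though this cost satisfies that condition. In the other direction, the condition is not necessary for a single device \cite{source}. Thm.~\ref{thm:opt}(b) and (c) show that, for costs of the form $\sum_t\kappa(r_t)$ with $T\ge2$, it is exactly what rules out nonglobal local minima for all fleets whose devices need not discharge.

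Like its lossless counterpart, the representation \eqref{eq:halfspace} is too large to list for long horizons. Its advantage is that devices of the same type enter only through the sum of their functions $\rho_i$. When the individual device data are available, problem \eqref{eq:cvx} can instead be written with $O(NT)$ constraints by using \eqref{eq:Uup}. The dependence on the number of types is unavoidable: by Thm.~\ref{thm:halfspace}, a fleet with $T=2$, $\lambda=1$, and $K$ distinct efficiencies below one can require $2K+3$ inequalities.

\section{Conclusion}\label{sec:conc}

We have shown that the aggregate flexibility of a lossy storage fleet without internal network constraints is the intersection of a polyhedron with the set of profiles that the fleet can absorb. We have given a half-space representation of this polyhedron that is additive over devices and in general irredundant. It is exact below any feasible profile, and it yields a convex reformulation whenever the cost is convex and nondecreasing above an absorbable profile that respects the export limits. Testing absorption is NP-hard, and enlarging the explicit region $\mathcal R$ on which it can be certified remains open.

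\end{document}
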